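# Optimal Adversarial Defense via Front Ends, for Every Data Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A front end that exploits structure in the data can attenuate $\ell_\infty$-bounded adversarial perturbations. We determine how much attenuation is possible for an arbitrary set of $N$-dimensional inputs, up to factors subpolynomial in $N/\delta$, where $\delta$ is the error allowed on clean data. The answer depends on one function of the data set: the least value of $\operatorname{diam}_\infty(\mathcal C)/\sqrt{\log|\mathcal C|}$ over subsets $\mathcal C$ whose points are more than $\delta$ apart in root mean square. We show that this is the best radius at which a randomized front end can be stable in relative entropy, and so certify every classifier placed behind it. The same function gives the best tradeoff between signal distortion and attack gain for deterministic front ends feeding random linear classifiers or random deep ReLU networks of any width. The guarantees cover white box attacks at all budgets. For images of bounded variation, an explicit shrinkage front end is optimal up to constants, even among defenses that know the network weights.

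## I. Introduction

The vulnerability of deep networks to small perturbations [2] is already visible in a linear classifier [3]. With $N$ random weights, changing each pixel by $\epsilon$ can move the output by about $\epsilon\sqrt N$ times its typical size. Gopalakrishnan, Marzi, Cekic, Madhow and Pedarsani [1] proposed to remove this amplification before the classifier sees the input. Their front end keeps the $K$ largest coefficients in a basis. They show that it attenuates attacks on a random linear classifier by roughly $K/N$.

Their white box analysis needs exactly sparse data, localized basis functions, and a "high SNR" condition under which the attack cannot change the retained support. The extension to networks uses a locally linear approximation. They leave open how to treat better data models, what should replace the top-$K$ rule, and what can be done against large budgets.

These questions have a common form: *given the data, what is the best that any front end can do?* There is an evident obstruction. Suppose that many legitimate inputs are close in $\ell_\infty$, yet different enough that the front end must tell them apart. The adversary can then choose among them freely. We prove that this is essentially the only obstruction, whatever the data set.

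The difficulty is that the obstruction is local. Each $\ell_\infty$ ball may have a small codebook of its own, but the codebooks of overlapping balls need not agree, and the adversary can exploit the disagreement. We turn any proposed attack into a random walk on the data that barely changes the signal, and smooth the front end along that walk.

### A. Contributions

- For arbitrary classifiers, we characterize the best radius of a randomized front end on every data set (Theorem 1).
- For random linear classifiers, the setting of [1], we characterize the best deterministic front end on every data set (Theorem 2). One function of the data governs both problems.
- For random deep ReLU networks, we show that white box distortion behind any front end is comparable to that of a linear classifier, with no SNR or width condition (Theorem 3).
- For images of total variation at most $V$, we find the optimal distortion at each budget. It is of order $\sqrt{\epsilon V}$ at high resolution, whereas the worst-case distortion of the top-$K$ rule does not vanish with $\epsilon$ (Theorem 4).

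### B. Notation

We use $\langle x,y\rangle=\frac1N\sum_i x_iy_i$ on $\mathbb R^N$, so $\|x\|$ is the root mean square (RMS) norm. We write $d(x,y)=\|x-y\|_\infty\ge\|x-y\|$. Diameters and balls $B(x,b)$ refer to $d$.

The vector $w$ is standard Gaussian for this inner product: $\langle w,x\rangle\sim\mathcal N(0,\|x\|^2)$. Entropy, mutual information and relative entropy are $H$, $I$ and $D(\cdot\|\cdot)$, in nats. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

## II. Related Work

### A. Sparse Representations

The closest work is [1] and its precursor [4]. Later guarantees use sparse coding or compressed sensing assumptions [5], [6], or low-rank projections with small $\infty\to2$ norm [7]. Each treats a particular data model or family of front ends. Our image front end adapts wavelet shrinkage [8] and Haar approximation of functions of bounded variation [9].

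### B. Random Networks

Undefended random networks are about as vulnerable as linear classifiers [10], [11]. We need this comparison for arbitrary perturbation sets, since a nonlinear front end can map a cube to a complicated set.

### C. Provable Defenses

Randomized smoothing [12], [13] certifies any classifier. On unstructured inputs its $\ell_\infty$ radius loses a factor $\sqrt N$ [14], [15]. Projected smoothing [16] exploits a linear subspace containing the data.

Our stability condition is a relative entropy form of differential privacy, and the converse in Theorem 1 is a standard packing argument [17], [18]. Instance-optimal private mechanisms have been studied for linear queries [17], [19]. We know of no earlier result that matches the packing bound for arbitrary sets.

Our use of duality with reversible Markov chains follows Ball [20], and we rely on the Markov type theorem of Naor, Peres, Schramm and Sheffield [21]. Naor and Ren [22] construct related random partitions of doubling subsets of $L_p$. Here accuracy and stability use different metrics, and no doubling condition is assumed. We also borrow entropy increments from the theory of random walks [23] and the refinement argument from regularity lemmas [24]. The inequalities of Sudakov, Dudley and Sudakov–Fernique are in [25].

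## III. Front End Based Defense

### A. Problem Setup

Clean inputs belong to an arbitrary nonempty set $\mathcal X\subset[-1,1]^N$. The front end may depend on $\mathcal X$, but not on the classifier. The adversary knows both.

*Deterministic front ends.* For a map $f:\mathbb R^N\to\mathbb R^N$ and a random classifier $g$, we average the white box performance measure of [1] over the weights:
$$\Delta_g(f,x,\epsilon)=\mathbb E_g\sup_{\|e\|_\infty\le\epsilon}|g(f(x+e))-g(x)|.$$
We say that $f$ has **signal distortion $\delta$ and gain $\Lambda$** if
$$\Delta_g(f,x,\epsilon)\le\delta+\Lambda\epsilon\qquad\text{for all }x\in\mathcal X,\ \epsilon\ge0.$$
For $g=\langle w,\cdot\rangle$ we write $\Delta_{\rm lin}$. The identity map then has gain $\sqrt{2N/\pi}$, so the attenuation achieved by $f$ is of order $\Lambda/\sqrt N$.

*Randomized front ends.* These map an input $y$ to a sample from a distribution $R_y$. We say that $R$ has **fidelity $\delta$ and radius $r$** if, for all $x\in\mathcal X$ and all $e$,
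$$R_x\{u:\|u-x\|\le\delta\}\ge0.9,\qquad D(R_{x+e}\|R_x)\le\tfrac1{50}\max\{1,\|e\|_\infty^2/r^2\}.\tag{1}$$
By Pinsker's inequality, an attack of size $r$ changes the probability of any event by at most $0.1$. So if a classifier, however trained, is correct with probability above $0.6$ under $R_x$, its majority vote is correct throughout $B(x,r)$. Gaussian smoothing satisfies (1) with $r\asymp\delta/\sqrt N$.

### B. Characterizing the Data

A **$\delta$-code** is a finite set $\mathcal C\subset\mathcal X$ of at least two points, with all pairwise RMS distances greater than $\delta$. Define
$$r_*(\delta)=\inf_{\delta\text{-codes }\mathcal C}\frac{\operatorname{diam}\mathcal C}{\sqrt{\log|\mathcal C|}},\qquad \Gamma(\delta)=\sup_{\delta'\ge\delta}\frac{\delta'}{r_*(\delta')}.$$
We will show that $r_*$ is the optimal radius and $\Gamma$ the optimal gain.

If there is no $\delta$-code, then $r_*(\delta)=\infty$, $\Gamma(\delta)=0$, and a constant front end suffices. Otherwise $\delta/\sqrt N\le r_*(\delta)<3$. The lower bound holds because a $\delta$-code of diameter $b$ has at most $\lceil b/\delta\rceil^N$ points.

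Three examples indicate the range of these quantities.

- For the whole cube and small $\delta$, binary codes give $r_*(\delta)\asymp\delta/\sqrt N$ and $\Gamma(\delta)\asymp\sqrt N$.
- If $e^{h}$ RMS balls of radius $\delta/2$ cover $\mathcal X$, then $r_*(\delta)\ge\delta/\sqrt h$ and $\Gamma(\delta)\le\sqrt h$. This applies to overcomplete dictionaries, manifolds and generative models.
- Suppose the data are $K$-sparse in an orthogonal basis whose Euclidean unit vectors have $\ell_1$ norm at most $s$. Sudakov's inequality gives $\Gamma(\delta)\le CsK\sqrt{\log(eN/K)/N}$. This is the $K/N$ attenuation of [1].

Our constructions lose the following factors, defined for $0<a<3$:
$$\ell(a)=\log(9/a),\qquad \kappa(a)=(\log 16N)^{C}\exp\!\Big(C\sqrt{\ell(a)\log\log 16N}\Big).$$
For $a\ge\delta/\sqrt N$, both are $(N/\delta)^{o(1)}$. For fixed $a$, they are at most polylogarithmic in $N$.

## IV. Analysis for Arbitrary Classifiers

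**Theorem 1.** *Let $\delta>0$ and suppose that $\mathcal X$ contains a $\delta$-code.*

1. *Every randomized front end with fidelity $\delta/2$ has radius at most $r_*(\delta)$.*
2. *For every $0<a\le r_*(\delta)$, there is a randomized front end with fidelity $C\ell(a)\delta$ and radius $a/\kappa(a)$. Its outputs lie in $\mathcal X$.*

### A. The Converse

Let $\mathcal C$ be a $\delta$-code and fix $x\in\mathcal C$. The RMS balls of radius $\delta/2$ about its points are disjoint. Hence the ball about some $y\in\mathcal C\setminus\{x\}$ has $R_x$-probability at most $0.1/(|\mathcal C|-1)$. Its $R_y$-probability is at least $0.9$. By data processing,
$$D(R_y\|R_x)\ge0.9\log\big(10(|\mathcal C|-1)\big)-\log2\ge0.9\log|\mathcal C|>\tfrac1{50}.$$
So (1) forces $(\operatorname{diam}\mathcal C)^2\ge45r^2\log|\mathcal C|$. This proves part 1.

### B. Random Walks on the Data

Fix $a\le r_*(\delta)$. Until the last step of the proof, assume that $\mathcal X$ is finite.

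By [21], every stationary reversible Markov chain on a finite subset of $\ell_p$, $p>2$, satisfies
$$\mathbb E\|X_t-X_0\|_p^2\le16(p-1)\,t\,\mathbb E\|X_1-X_0\|_p^2.$$
Taking $p=\log16N$ gives
$$\mathbb E\,d(X_0,X_t)^2\le\gamma t\,\mathbb E\,d(X_0,X_1)^2,\qquad\gamma=120\log16N.\tag{2}$$

**Lemma 1.** *There is a map $\varphi:\mathcal X^2\to\mathcal X$ with $\|\varphi(x,y)-y\|\le\delta$ such that every random pair $(X,Y)$ satisfies*
$$H(\varphi(X,Y)\mid X)\le10\big(1+\mathbb E\,d(X,Y)^2/a^2\big).$$

*Proof.* For each $x$ and integer $i\ge1$, fix a maximal subset of $\mathcal X\cap B(x,ia)$ with pairwise RMS distances above $\delta$. It has at most $e^{4i^2}$ points. Let $\varphi(x,y)$ be its point nearest to $y$ in RMS, where $i=\max\{1,\lceil d(x,y)/a\rceil\}$. Since $H(i)\le\mathbb E\,i$, the entropy is at most $5\,\mathbb E\,i^2$. Finally, $i\le1+d(x,y)/a$. ∎

Given a random pair $(Z,Y)$ with $Y\in\mathcal X$, define its **resampling chain** as follows. Draw $X_0$ from the law of $Y$. For $s\ge1$, draw $Z_s$ from the law of $Z$ given $Y=X_{s-1}$, and then draw $X_s$ from the law of $Y$ given $Z=Z_s$. The chain $(X_s)$ is stationary and reversible.

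Think of $X$ as a clean input and $Y$ as its attacked version. The next lemma is the main step. It says that, after a limited amount of information about the attack is revealed, resampling the rest many times barely changes the signal.

**Lemma 2.** *Let $\mathbb E\,d(X,Y)^2\le\rho^2$ with $\rho\ge a$, and let $T\ge2$ be a power of two. There is a finite-valued random variable $Z$ that determines $X$, such that*
$$I(Z;Y\mid X)\le C\gamma T^5\rho^2/a^2,$$
*and the resampling chain of $(Z,Y)$ satisfies*
$$\mathbb E\|X_t-X_0\|^2\le C\delta^2\log T\qquad(0\le t\le T).$$

The proof is in Appendix A.

We also need to know how a walk smooths a front end. Let $P=(P_x)$ be a kernel on $\mathcal X$ and $(X_t)$ a stationary Markov chain. Put
$$P^t_x=\mathbb E[P_{X_t}\mid X_0=x],\qquad h(t)=\mathbb E\,H(P^t_{X_0}).$$
The entropy of a mixture exceeds the mean entropy of its components by their mean divergence from the mixture. No other reference distribution gives a smaller mean divergence. Therefore, for every kernel $Q$,
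$$h(t+1)-h(t)=\mathbb E\,D(P^t_{X_1}\|P^{t+1}_{X_0}),\qquad h(t)-h(0)\le\mathbb E\,D(P_{X_t}\|Q_{X_0}).\tag{3}$$

### C. Front End Construction

Say that $\mathsf A(r,\beta,\eta)$ holds if there are kernels $P,Q$ on $\mathcal X$ such that, for all $x,y$,
$$\mathbb E_{u\sim P_x}\|u-x\|\le\eta,\qquad D(P_y\|Q_x)\le\beta\max\{r,d(x,y)\}^2.$$

These are finitely many convex, lower semicontinuous constraints on a compact convex set. By the minimax theorem, it suffices to satisfy them on average. That is, given any distribution $\nu$ on points and $\mu$ on pairs, we may choose $P,Q$ depending on $\nu,\mu$, and check the first inequality averaged over $\nu$ and the second averaged over $\mu$.

**Lemma 3.** *Let $r\ge a$, and let $T\ge2$ be a power of two. Then $\mathsf A(r\sqrt T,\beta,\eta)$ implies*
$$\mathsf A\big(r,\ C\gamma(\beta+T^5/a^2),\ \eta+C\delta\sqrt{\log T}\big).$$

The large term $T^5$ is added to $\beta$, so it does not compound when the lemma is iterated.

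*Proof.* Let $P,Q$ witness the hypothesis, and fix $\nu,\mu$. With probability $1/2$ draw $(X,Y)$ from $\mu$, and otherwise draw $X=Y$ from $\nu$. Set $\rho^2=\mathbb E_\mu\max\{r,d\}^2$. Take $Z$ and its resampling chain from Lemma 2.

Since $Z$ determines $X$, the triangle inequality gives $\mathbb E\,d(X_0,X_1)^2\le4\rho^2$. By (2) and (3),
$$h(T)-h(0)\le\beta(Tr^2+4\gamma T\rho^2)\le5\gamma\beta T\rho^2.$$
Choose $t<T$ with $h(t+1)-h(t)\le5\gamma\beta\rho^2$, and let $P'=P^t$. Given $(Z,Y)$, draw $U$ from $P'_Y$. Let $Q'_x$ be the law of $U$ given $X=x$. Define the kernels arbitrarily at points of probability zero.

Identify $(Z,Y)$ with $(Z_1,X_1)$. Since $X_0$ and $U$ are independent given $Z_1$,
$$I(U;Y\mid Z)=H(U\mid Z_1)-h(t)\le H(U\mid X_0)-h(t)=h(t+1)-h(t).$$
Consequently,
$$\tfrac12\mathbb E_\mu D(P'_y\|Q'_x)\le I(U;Y\mid X)\le I(Z;Y\mid X)+I(U;Y\mid Z)\le C\gamma(\beta+T^5/a^2)\rho^2.$$
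Also, $\nu$ is at most twice the law of $X_0$. So the $\nu$-averaged error of $P'$ is at most $\eta+2\mathbb E\|X_t-X_0\|\le\eta+C\delta\sqrt{\log T}$. ∎

One more smoothing step, proved in Appendix A, makes the divergence small.

**Lemma 4.** *Suppose $\mathsf A(a,B/a^2,\eta)$ holds with $B\ge1$. For $r=ca/\sqrt{\gamma B}$, there is a kernel $R$ on $\mathcal X$ such that, for all $x,y$,*
$$R_x\{u:\|u-x\|>\delta+20\eta\}\le0.1,\qquad D(R_y\|R_x)\le\tfrac1{450}\max\{1,d(x,y)^2/r^2\}.$$

*Proof of Theorem 1, part 2.* Write $\ell=\ell(a)$. Let $J=\lceil\sqrt{\ell/\log\gamma}\rceil$, and let $T$ be the least power of two with $T\ge e^{2\ell/J}$. Then $aT^{J/2}\ge2$.

The whole set $\mathcal X$ has an RMS $\delta$-net of at most $e^{4/a^2}$ points. Let $P$ round to this net, and let every $Q_x$ be uniform on it. This gives $\mathsf A(aT^{J/2},a^{-2},\delta)$. Applying Lemma 3 $J$ times gives $\mathsf A(a,B/a^2,\eta)$, where
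$$B=(C\gamma)^JT^5,\qquad\eta=\delta\big(1+CJ\sqrt{\log T}\big)\le C\ell\delta.$$
Since $\log B\le C(\log\gamma+\sqrt{\ell\log\gamma})$, Lemma 4 applies with $r\ge a/\kappa(a)$. None of these parameters depends on $|\mathcal X|$.

For general $\mathcal X$, apply this construction to a finite subset that is $\min\{\delta,r/2\}$-dense for $d$. Let $\pi$ be a nearest point map onto that subset, and use the front end $y\mapsto R_{\pi(y)}$. For $x\in\mathcal X$,
$$d(\pi(x+e),\pi(x))\le2\|e\|_\infty+r\le3\max\{\|e\|_\infty,r\}.$$
Hence (1) holds with radius $r$ and fidelity $2\delta+20\eta$. ∎

## V. Analysis for Linear Classifiers

We now take $g(x)=\langle w,x\rangle$. Averaging the randomized front end gives a nearly optimal deterministic one.

**Theorem 2.** *Let $\delta>0$.*

1. *Every front end with signal distortion $\delta$ has gain at least $c\,\Gamma(C\delta)$.*
2. *If $\Gamma(\delta)>0$ and $a=\delta/\Gamma(\delta)$, there is a front end with signal distortion $C\ell(a)\delta$ and gain $C\ell(a)\kappa(a)\Gamma(\delta)$.*

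*Thus the best attenuation on any data set is $\Gamma(\delta)/\sqrt N$, up to a logarithmic change in $\delta$ and a subpolynomial factor.*

*Proof of part 1.* Let $f$ have gain $\Lambda$. Taking $\epsilon=0$ gives $\|f(x)-x\|\le\sqrt{\pi/2}\,\delta$ on $\mathcal X$. Let $\mathcal C$ be a $\delta'$-code with $\delta'\ge C\delta$. Then the points of $f(\mathcal C)$ are $\delta'/2$-separated. With budget $\operatorname{diam}\mathcal C$, the adversary can turn one point of $\mathcal C$ into any other. Sudakov's inequality gives
$$c\,\delta'\sqrt{\log|\mathcal C|}\le\delta+\Lambda\operatorname{diam}\mathcal C.$$
For $C$ large enough, $\delta$ is at most half the left side. Rearrange and take the supremum over $\mathcal C$ and $\delta'$.

*Proof of part 2.* Abbreviate $\Gamma=\Gamma(\delta)$ and $\ell=\ell(a)$. Since $a\le r_*(\delta)$, Theorem 1 gives $R$ with fidelity $\eta=C\ell\delta\ge\delta$ and radius $r=a/\kappa(a)$.

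For $z\in\mathcal X$, let $\widetilde R_z$ be $R_z$ conditioned on $\|u-z\|\le\eta$, and let $m(z)$ be its mean. Set $f=m\circ\pi$, where $\pi$ is a nearest point map onto a finite subset of $\mathcal X$ that is $r$-dense for $d$.

Fix $x\in\mathcal X$ and $\epsilon\ge0$. Every reachable point $z=\pi(x+e)$ lies in $B(x,b)$, where $b=2\epsilon+r$. Splitting the divergence over the conditioning event and its complement gives
$$0.9\,D(\widetilde R_z\|R_x)\le D(R_z\|R_x)+\log2\le Cb^2/r^2.\tag{4}$$

Let $\mathcal S\ni x$ be a maximal subset of $\mathcal X\cap B(x,b)$ with pairwise RMS distances above $\delta$. Then $\log|\mathcal S|\le4b^2/a^2$. Let $n(z)\in\mathcal S$ be within RMS distance $\delta$ of $z$. We bound the two parts of
$$m(z)-x=\big(n(z)-x\big)+\big(m(z)-n(z)\big).$$

At any scale $s\ge\delta$, the logarithm of the RMS covering number of $\mathcal S$ is at most $(2b\Gamma/s)^2$. It vanishes for $s>3\Gamma$, because no $s$-code then exists. By Dudley's inequality,
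$$\mathbb E\max_{n\in\mathcal S}|\langle w,n-x\rangle|\le Cb\Gamma\Big(1+\int_\delta^{3\Gamma}\frac{ds}s\Big)\le C\ell\Gamma b.\tag{5}$$

For the second part, the variational formula for relative entropy gives, for every $\theta>0$ and every $w$,
$$\theta|\langle w,m(z)-n(z)\rangle|\le D(\widetilde R_z\|R_x)+\log\sum_{n\in\mathcal S}\sum_{\pm}\int_{\|u-n\|\le2\eta}e^{\pm\theta\langle w,u-n\rangle}\,dR_x(u).$$
The last term does not depend on $z$. By Jensen's inequality, its expectation is at most $\log(2|\mathcal S|)+2\theta^2\eta^2$. Using (4) and taking $\theta=b/(r\eta)$, we obtain
$$\mathbb E\sup_z|\langle w,m(z)-n(z)\rangle|\le C\eta b/r.\tag{6}$$
Adding (5) and (6) gives $\Delta_{\rm lin}(f,x,\epsilon)\le C\ell\delta+C\ell\kappa(a)\Gamma\epsilon$. ∎

## VI. Analysis for Neural Networks

**Assumption.** The network has $L$ hidden layers of arbitrary widths $m_1,\dots,m_L$:
$$h_0(x)=x,\qquad h_l=\operatorname{ReLU}\big(\sqrt{2/m_l}\,G_lh_{l-1}\big),\qquad g_L=v^Th_L.$$
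The rows of $G_1$ are independent copies of $\langle w,\cdot\rangle$. All other weights are independent standard Gaussians. This scaling gives $\mathbb E\,g_L(x)^2=\|x\|^2$. We set $g_0=\langle w,\cdot\rangle$.

**Theorem 3.** *For every front end $f$, input $x$ and budget $\epsilon$,*
$$\pi^{-L/2}\Delta_{\rm lin}(f,x,\epsilon)\le\Delta_{g_L}(f,x,\epsilon)\le2^{1+L/2}\Delta_{\rm lin}(f,x,\epsilon).$$
*Thus Theorem 2 holds for deep networks, with constants depending only on depth, however many ReLU units the attack flips.*

*Proof.* Replacing $(G_L,v)$ by $(-G_L,-v)$ gives a network $g_L'$ with the same law. Since $\operatorname{ReLU}(s)-\operatorname{ReLU}(-s)=s$,
$$g_L+g_L'=\sqrt{2/m_L}\;v^TG_Lh_{L-1}.$$
Given $v$, the right side is distributed as $\sqrt{2/m_L}\,|v|\,g_{L-1}$, where $|v|$ is the Euclidean norm. Also $\mathbb E|v|\ge\sqrt{2m_L/\pi}$. The triangle inequality and induction give
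$$\mathbb E\,q(g_L)\ge\pi^{-L/2}\,\mathbb E\,q(g_0)\tag{7}$$
for every measurable seminorm $q$ on functions. This includes the lower bound.

For the upper bound, let $W(S)$ be the expected supremum of a standard Gaussian linear functional over $S$. By Sudakov–Fernique, applying ReLU does not increase $W$. Conditioning on the functional gives
$$\mathbb E\,W\big(\sqrt{2/m_l}\,G_lS\big)\le\sqrt2\,W(S).$$
Take $S=\{x\}\cup f(B(x,\epsilon))$. Then
$$\Delta_{g_L}\le\mathbb E\big[\sup_Sg_L-\inf_Sg_L\big]\le2^{1+L/2}W(S)\le2^{1+L/2}\Delta_{\rm lin}.\qquad∎$$

*Remark.* The same argument gives $\Delta_g\le2A\,\Delta_{\rm lin}$ for any fixed $A$-Lipschitz feature extractor followed by an independent Gaussian output layer. The extractor may be a trained convolutional network.

## VII. Results for Images

For a standard image model, the optimal front end is explicit and the extra factors disappear. Let $N=n^2$, where $n\ge2$ is a power of two, and define
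$$\operatorname{TV}(x)=\frac1n\sum_{\text{adjacent pairs }p,p'}|x_p-x_{p'}|,\qquad\mathcal X_V=\{x\in[-1,1]^N:\operatorname{TV}(x)\le V\}.$$

Level $j$ of the Haar basis consists of $3\cdot4^j$ functions taking the values $\pm2^j$ on squares of side $n2^{-j}$. Given an integer $j_0\ge0$, the **shrinkage front end** keeps the mean and all levels $j\le j_0$. At each level $j>j_0$, it soft-thresholds the coefficients at their $(k_j+1)$-th largest magnitude, where $k_j=3\cdot4^{j_0}(j-j_0)^2$.

**Theorem 4.** *Let $0<\epsilon\le V$ and $\Delta_*=\min\{\sqrt{\epsilon V},\epsilon\sqrt N,1\}$. There are constants $c_L,C_L>0$, depending only on $L$, for which the following hold.*

1. *A shrinkage front end (or the zero map, if $\Delta_*=1$) has $\Delta_{g_L}(f,x,\epsilon)\le C_L\Delta_*$ for all $x\in\mathcal X_V$.*
2. *Let $\widehat g$ be any measurable defended classifier, which may depend on all the weights of $g_L$ and on $\epsilon$. Then*
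$$\sup_{x\in\mathcal X_V}\mathbb E\sup_{\|e\|_\infty\le\epsilon}|\widehat g(x+e)-g_L(x)|\ge c_L\Delta_*.$$
3. *For every $1\le K\le N/8$, the top-$K$ Haar front end has $\Delta_{g_L}(f,x,\epsilon)\ge c_L\min\{V,1\}$ at some $x\in\mathcal X_V$.*

*Thus, on this model, a front end that knows nothing about the weights is within a constant factor of every defense.*

The proof is in Appendix A. Together with Theorem 2, it also gives $\Gamma(\delta)\le CV/\delta$, and hence $r_*(\delta)\ge c\delta^2/V$, for $\delta\le V$. So for fixed $\delta$ and $V$, Theorem 1 certifies arbitrary classifiers at a radius that decays only polylogarithmically with resolution.

## VIII. Conclusions

The protection that a front end can offer is determined, up to subpolynomial factors, by how many distinguishable inputs fit in a small $\ell_\infty$ ball. Sparsity in a localized basis is one way to keep this number small. The same count governs random-weight distortion and certification of arbitrary classifiers, which supports the use of the random-weight model in [1] as a design guide.

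The results have limits. The general front ends come from a minimax argument, and we do not claim that they can be computed or learned efficiently. We do not know whether $\kappa$ can be made polylogarithmic in $N/\delta$. The converses in Theorems 1 and 2 concern guarantees that hold at all budgets, and a front end designed for one budget can do better on some data sets. Theorem 4 shows that this does not happen for images of bounded variation.

## Appendix A: Proofs

### A. A Walk That Preserves the Signal (Lemma 2)

*Choice of $Z$.* Call a finite-valued $Z$, jointly distributed with $(X,Y)$, *admissible* if it determines both $X$ and $\varphi(X,Y)$. Its resampling chain then satisfies
$$\|X_s-X_{s-1}\|\le2\delta,\qquad\mathbb E\,d(X_0,X_1)^2\le4\rho^2.$$
Put $k=10(1+4\gamma T\rho^2/a^2)$. By Lemma 1 and (2),
$$H(\varphi(X_0,X_t)\mid X_0)\le k\qquad(t\le T).\tag{8}$$

For $t\in\mathcal T=\{1,2,4,\dots,T\}$, define
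$$V_t(Z)=\min_{F:\mathcal X\to\mathbb R^N}\Big\{\mathbb E\|F(Y)-Y\|^2+t\,\mathbb E\big\|F(Y)-\mathbb E[F(Y)\mid Z]\big\|^2\Big\}.$$
Taking $F$ to be the identity shows that $V_t(Z)\le t\delta^2$. Set
$$\sigma^2=\frac{\delta^2}{9T^3(k+1)},\qquad\Phi(Z)=\sum_{t\in\mathcal T}V_t(Z)+\sigma^2I(Z;Y\mid X).$$

Choose an admissible $Z$ for which $\Phi(Z)$ is within $\sigma^2$ of its infimum. Comparison with the admissible variable $(X,\varphi(X,Y))$ gives
$$I(Z;Y\mid X)\le2T\delta^2/\sigma^2+k+1\le19T^4(k+1).$$
This is the required information bound.

*Refining $Z$ gains little.* Fix $t\in\mathcal T$. Let $F$ attain $V_t(Z)$, and put $\xi=F(Y)-\mathbb E[F(Y)\mid Z]$. Let $U$ be any finite-valued variable jointly distributed with $(Z,Y)$, and replace $Z$ by $(Z,U)$.

No term $V_{t'}$ increases. By Pythagoras, $V_t$ decreases by at least $t\,\mathbb E\|\mathbb E[\xi\mid Z,U]\|^2$. The information term increases by $\sigma^2I(U;Y\mid Z)$. The choice of $Z$ therefore implies
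$$t\,\mathbb E\big\|\mathbb E[\xi\mid Z,U]\big\|^2\le\sigma^2\big(I(U;Y\mid Z)+1\big).\tag{9}$$

*A martingale along the walk.* Let $\xi_s$ be $\xi$ evaluated at $(Z_s,X_s)$, and let $M=\sum_{s=1}^t\xi_s$. Each $\xi_s$ has mean zero given the history up to $Z_s$. Hence
$$\mathbb E\|M\|^2=t\,\mathbb E\|\xi\|^2=:E_t,\qquad\mathbb E\langle M,X_0\rangle=0.$$

Write $\widehat X=\varphi(X_0,X_t)$ and $U=(X_0,\widehat X)$. The pair $(Z_s,X_s)$ has the law of $(Z,Y)$, and $X_0$ is independent of $X_s$ given $Z_s$. So (8) gives $I(U;X_s\mid Z_s)\le k$.

The vector $\widehat X-X_0$ is a function of $U$ and has norm at most $3t\delta$. Applying (9) and Cauchy–Schwarz for each $s$ gives
$$\mathbb E\langle M,\widehat X-X_0\rangle\le t\cdot3t\delta\cdot\sigma\sqrt{(k+1)/t}\le\delta^2.$$
Since $\|X_t-\widehat X\|\le\delta$, it follows that
$$\mathbb E\langle M,X_t\rangle\le\delta^2+\delta\sqrt{E_t}.\tag{10}$$

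*Spectral calculation.* Let $A$ be the transition operator of the chain, acting on $\mathbb R^N$-valued functions of $Y$. It is self-adjoint with spectrum in $[0,1]$, because $(AF)(Y)=\mathbb E[\mathbb E[F(Y)\mid Z]\mid Y]$. Put $\mathcal L=1-A$. Let $\omega$ be the spectral measure of the identity map $\iota$ with respect to $\mathcal L$.

We have $\mathbb E\|\xi\|^2=\langle F,\mathcal LF\rangle_{L^2}$, so the minimizer is $F=(1+t\mathcal L)^{-1}\iota$. Therefore
$$V_t=\int\frac{t\lambda}{1+t\lambda}\,d\omega,\qquad E_t=\int\frac{t\lambda}{(1+t\lambda)^2}\,d\omega.$$
Moreover, $\mathbb E[\xi\mid Y]=(\mathcal LF)(Y)$. By the Markov property,
$$\mathbb E\langle M,X_t\rangle=\sum_{s=1}^t\langle\mathcal LF,A^{t-s}\iota\rangle_{L^2}=\int\frac{1-(1-\lambda)^t}{1+t\lambda}\,d\omega\ge E_t,$$
where we used $(1-\lambda)^t\le(1+t\lambda)^{-1}$. Together with (10), this gives $E_t\le3\delta^2$ for every $t\in\mathcal T$.

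Comparing integrands shows that $V_{2t}-V_t\le E_t$. Thus $V_T\le\delta^2(1+3\log_2T)$. Finally, for every integer $0\le t\le T$,
$$\mathbb E\|X_t-X_0\|^2=2\int\big(1-(1-\lambda)^t\big)\,d\omega\le2\int\min\{1,T\lambda\}\,d\omega\le4V_T.\qquad∎$$

### B. The Last Smoothing Step (Lemma 4)

Set $p=1/(4500B)$ and $r^2=pa^2/(100\gamma)$. The required constraints on $R$ are convex. It again suffices to satisfy them on average over given distributions $\nu$ on points and $\mu$ on pairs.

Let $\bar\mu$ be the average of $\mu$ and its transpose. Put $\rho^2=\mathbb E_\mu\max\{r,d\}^2$ and $\theta=r^2/(2\rho^2)\le1/2$. With probability $\theta$ draw $(X_0,X_1)$ from $\bar\mu$, and otherwise draw $X_0=X_1$ from $\nu$. This symmetric law defines a stationary reversible chain with $\mathbb E\,d(X_0,X_1)^2\le r^2$.

Let $P,Q$ witness the hypothesis. Take an independent time $\tau$ with $\Pr(\tau=t)=p(1-p)^t$ for $t\ge0$, and define $R_x=\mathbb E_\tau P_x^\tau$.

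*Stability.* As measures, $R_x\ge(1-p)\,\mathbb E_\tau P_x^{\tau+1}$. Joint convexity of relative entropy gives
$$D(R_y\|R_x)\le\mathbb E_\tau D(P_y^\tau\|P_x^{\tau+1})+2p.$$
By (3), summation by parts and (2), the first term on the right has mean under $(X_0,X_1)$ equal to
$$\mathbb E[h(\tau+1)-h(\tau)]=p\,\mathbb E[h(\tau+1)-h(0)]\le pB\Big(1+\frac{\gamma r^2}{pa^2}\Big)\le2pB.$$
Since $\mu$ is at most $2/\theta$ times the law of $(X_0,X_1)$,
$$\mathbb E_\mu D(R_y\|R_x)\le\frac{4pB}\theta+2p\le\frac{10pB\rho^2}{r^2}=\frac{\rho^2}{450r^2}.$$

*Fidelity.* Two points more than $\delta$ apart in RMS form a $\delta$-code, so they are at least $a\sqrt{\log2}$ apart in $d$. By (2) and Markov's inequality,
$$\Pr(\|X_\tau-X_0\|>\delta)\le\frac{\gamma r^2}{pa^2\log2}<0.015.$$
Starting from $\nu$ at most doubles this probability. A sample from $P_{X_\tau}$ is more than $20\eta$ from $X_\tau$ with probability at most $0.05$. The total failure probability is below $0.1$. ∎

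### C. Images of Bounded Variation (Theorem 4)

*Part 1.* By Theorem 3, it suffices to bound $\Delta_{\rm lin}$. Let $\psi$ be a Haar function at level $j$, on a square of side $s=n2^{-j}$. Then $|\langle e,\psi\rangle|\le2^{-j}\|e\|_\infty$.

The function $\psi$ changes sign under a shift by $s/2$ in one coordinate direction. Pair the pixels accordingly and telescope each difference. This bounds $|\langle x,\psi\rangle|$ by $1/(2n)$ times the sum of absolute adjacent differences inside the square. So for $x\in\mathcal X_V$, the coefficients at each level have $\ell_1$ norm at most $3V/2$.

On a clean input, the threshold at level $j>j_0$ is therefore at most $3V/(2k_j)$. The squared error at that level is at most the threshold times the $\ell_1$ norm. Hence
$$\|f(x)-x\|^2\le C\sum_{j>j_0}V^2/k_j\le CV^24^{-j_0}.$$

An attack moves each level-$j$ coefficient, and the threshold, by at most $2^{-j}\epsilon$. Set $k_j=3\cdot4^j$ for $j\le j_0$. At every level, $f(x+e)-f(x)$ then has at most $2k_j$ nonzero coefficients, each of size at most $2^{1-j}\epsilon$.

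The $k$ largest magnitudes among $m$ independent standard Gaussians have expected sum at most $Ck\sqrt{\log(em/k)}$. Therefore
$$\mathbb E\sup_e|\langle w,f(x+e)-f(x)\rangle|\le C\epsilon\Big(1+\sum_j2^{-j}k_j\sqrt{\log(3e\,4^j/k_j)}\Big)\le C2^{j_0}\epsilon.$$
So $f$ has signal distortion $CV2^{-j_0}$ and gain $C2^{j_0}$.

Choosing $2^{j_0}\asymp\sqrt{V/\epsilon}$ gives $\Delta_{\rm lin}\le C\sqrt{\epsilon V}$. Keeping all levels gives $\Delta_{\rm lin}\le\epsilon\sqrt N$, and the zero map gives $\Delta_{\rm lin}\le1$.

*Part 2.* Let $k$ be the largest power of two not exceeding $\min\{n,\sqrt{V/\epsilon}\}$. Set
$$b=\min\{1,V/(4k)\},\qquad\eta=\min\{\epsilon,b/(2k)\}.$$
Then $\eta k\ge c\Delta_*$.

Divide the image into $k^2$ equal square blocks. Give the blocks independent constant values with density $p_1(u)=b^{-1}\cos^2(\pi u/2b)$ on $[-b,b]$, and let $p$ be the joint density. These images have total variation at most $4kb$, so they lie in $\mathcal X_V$.

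Let $e$ range over images equal to $\pm\eta$ on each block. Since $\int((\sqrt{p_1})')^2=\pi^2/(4b^2)$,
$$\int\sqrt{p(x)p(x+e)}\,dx\ge\Big(1-\frac{\pi^2\eta^2}{8b^2}\Big)^{k^2}\ge1-\frac{\pi^2}{32}.$$
Put $\nu_e(dx)=\min\{p(x),p(x+e)\}\,dx$. By symmetry, its mass $\alpha$ does not depend on $e$. By Cauchy–Schwarz, $\alpha\ge\frac12(1-\pi^2/32)^2>1/5$.

Write $\operatorname{err}(x)=\sup_{\|e'\|_\infty\le\epsilon}|\widehat g(x+e')-g_L(x)|$. Comparing both values with $\widehat g(x+e)$ gives
$$|g_L(x+e)-g_L(x)|\le\operatorname{err}(x)+\operatorname{err}(x+e).$$
So the seminorm
$$q(g)=\max_e\Big|\int\big(g(x+e)-g(x)\big)\,\nu_e(dx)\Big|$$
satisfies $q(g_L)\le2\int\operatorname{err}(x)\,p(x)\,dx$. On the other hand,
$$\mathbb E\,q(g_0)=\alpha\,\mathbb E\max_e\langle w,e\rangle=\alpha\eta k\sqrt{2/\pi}.$$
The claim follows from (7).

*Part 3.* Choose $j$ with $2K\le4^j<8K$. Take $2K$ level-$j$ Haar functions with disjoint supports, each changing sign across one line. Each has total variation at most $6$. Let $x$ be their sum times $b=\min\{V,1\}/(12K)$. Then $x\in\mathcal X_V$.

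Group these functions into $K$ pairs. With an arbitrarily small perturbation, the adversary decides which member of each pair the top-$K$ rule discards. It discards the member with larger $\langle w,\psi\rangle$. The maximum of two independent standard Gaussians has mean $1/\sqrt\pi$, so
$$\Delta_{\rm lin}(f,x,\epsilon)\ge bK/\sqrt\pi=\frac{\min\{V,1\}}{12\sqrt\pi}.$$
Theorem 3 completes the proof. ∎
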